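\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bB}{\mathbf B}
\newcommand{\dd}{\mathsf d}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Asymptotic equivalence for self-similar Gaussian processes]{Asymptotic equivalence for self-similar Gaussian processes with drift at discrete observation}
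\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear drift is observed at times $t_1<\dots<t_n$ in self-similar Gaussian noise whose covariance is unknown and whose increments need not be stationary. We prove that this nonparametric experiment is asymptotically equivalent, in Le Cam's sense, to three independent ones: a single normal observation of the drift, a sample of fractional Brownian motion, and a white noise model for the remaining part of the covariance, with noise level $\sqrt{2\pi/\log(t_n/t_1)}$. The smoothness threshold $1/2$ is sharp. Consequently the drift and the self-similarity index can be estimated without loss when the covariance is unknown. For bifractional Brownian motion we show that the joint maximum likelihood estimator of all four parameters is efficient, and that the optimal rate for each of the indices $H$ and $K$ is only $\sqrt{\log(t_n/t_1)}$.

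{\bf Keywords:} Le Cam distance; self-similar Gaussian process; bifractional Brownian motion; maximum likelihood estimator.
\end{abstract}
\maketitle

\section{Introduction}
We consider statistical inference for the equation
\begin{equation}\label{model}
\mathrm dX_t=\mu\dif t+\sigma\dif G_t,\qquad X_0=0,
\end{equation}
where $G$ is a zero-mean Gaussian process with covariance $R$. The data are $\mathbf X=(X_{t_1},\dots,X_{t_n})'$, and the times $0<t_1<\dots<t_n$ may depend on $n$. Put $\mathbf t=(t_1,\dots,t_n)'$ and $\mathbf V=(R(t_i,t_j))$. When $R$ is known, the maximum likelihood estimator of the drift is
\begin{equation}\label{gls}
\hat\mu=\frac{\mathbf t'\mathbf V^{-1}\mathbf X}{\mathbf t'\mathbf V^{-1}\mathbf t}\sim\Nor(\mu,1/D),\qquad D=\sigma^{-2}\,\mathbf t'\mathbf V^{-1}\mathbf t .
\end{equation}
This estimator and that of $\sigma^2$ were studied for fractional Brownian motion in \cite{HNXZ}, and for sub-fractional models in \cite{KL,AMA}. Luo \cite{Luo} treated nine families of covariances, all of them self-similar. In these papers $R$ is given.

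In practice one knows neither the family nor its indices. For stationary increments and equidistant times there is a well developed likelihood theory with unknown indices \cite{Dah,BF,TYZ,AM}. Without stationary increments, the self-similarity index can be estimated by quadratic variations or through the Lamperti transform \cite{Kub,WP}. Also, under a zero-one law, a continuous record near the origin determines the whole law \cite[Appendix C]{Pic}. We know of no result that says how accurately this law can be recovered from $n$ observations, even for the two indices of bifractional Brownian motion. We answer this question by identifying the experiment up to asymptotic equivalence.

If $G$ is self-similar with index $\gamma\in(0,1)$, then $e^{-\gamma x}G_{e^x}$ is stationary. For fractional Brownian motion $B^\gamma$, with covariance $R_\gamma(s,t)=\frac12(|s|^{2\gamma}+|t|^{2\gamma}-|t-s|^{2\gamma})$, its spectral density is \cite[Section 4.4]{LV}
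\[
f_\gamma(\lambda)=\frac{\Gamma(2\gamma+1)\sin\pi\gamma}{2\pi^2}\cosh(\pi\lambda)\,|\Gamma(-\gamma+i\lambda)|^2 .
\]
We write a general positive spectral density as $f_\gamma e^\psi$, so that
\begin{equation}\label{spec}
R(s,t)=(st)^\gamma\int_\R (s/t)^{i\lambda}f_\gamma(\lambda)e^{\psi(\lambda)}\dif\lambda .
\end{equation}
Put $\jb\lambda=(1+\lambda^2)^{1/2}$, and fix $0<\gamma_-<\gamma_+<1$, $0<\beta\le1$ and $q,M>0$.

\begin{hyp}\label{H1}
The covariance is \eqref{spec} with $\gamma\in[\gamma_-,\gamma_+]$ and $\psi\in\Psi$. Here $\Psi$ is the set of continuous even real functions such that $\|\psi\|_\infty\le M$, $\|\jb\lambda^q\psi\|_2\le M$ and
\[
\|\psi(\cdot+h)-\psi\|_p\le Mh^\beta\qquad(0<h\le1,\ p=2,4).
\]
\end{hyp}

\begin{hyp}\label{H2}
$L:=\log(t_n/t_1)\to\infty$, and there are constants $a,A>0$ such that
\[
n^{-A}\le (t_i-t_{i-1})/t_i\le A\,(t_1/t_i)^a\qquad(2\le i\le n).
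\]
\end{hyp}

Hypothesis \ref{H2} holds for $t_i=c_ni^\alpha$, with $\alpha>0$ and arbitrary $c_n>0$, and then $L=\alpha\log n$. It thus covers both fixed-step and high-frequency sampling. It also holds almost surely for the arrival times of a Poisson process.

The first theorem provides examples. Put
\[
w_{H,K}(\lambda)=\frac{K}{4\pi H\,\Gamma(1-K)}\Big|\Gamma\Big(-\frac K2+\frac{i\lambda}{2H}\Big)\Big|^2 .
\]

\begin{theorem}\label{T1}
The following covariances have the form \eqref{spec}. In (2) and (3), $0<H<1$, $0<K<2$ and $\gamma=HK<1$.
\begin{enumerate}
\item $R_\gamma(s,t)+\frac\kappa2\big(s^{2\gamma}+t^{2\gamma}-(s+t)^{2\gamma}\big)$, where $1+\kappa\cos\pi\gamma>0$. Here $e^\psi=1+\kappa\cos\pi\gamma/\cosh\pi\lambda$.
\item The bifractional covariance $\frac12\big((s^{2H}+t^{2H})^K-|t-s|^{2HK}\big)$. Here $e^\psi=1-w_{H,K}/(2f_\gamma)$.
\item The sub-bifractional covariance $(s^{2H}+t^{2H})^K-\frac12\big((s+t)^{2HK}+|t-s|^{2HK}\big)$. Here $e^\psi=1+\cos\pi\gamma/\cosh\pi\lambda-w_{H,K}/f_\gamma$.
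\end{enumerate}
In each case $\psi$ is a smooth function of the parameters with values in the Schwartz space. So on compact parameter sets Hypothesis \ref{H1} holds with $\beta=1$, any $q$ and a suitable $M$.
\end{theorem}

\begin{remark}
Up to constant factors, these include families 2, 3, 4, 7, 8 and 9 of \cite{Luo}. The other three are outside our scope. Family 1 has smooth paths, family 5 has local regularity different from its self-similarity index, and in family 6 the function $\psi$ decays too slowly.
\end{remark}

Let $\mathcal E_n$ be the experiment of observing $\mathbf X$, with unknown parameter
\[
(\mu,\sigma,\gamma,\psi)\in\R\times(0,\infty)\times[\gamma_-,\gamma_+]\times\Psi .
\]
Let $\mathcal G_n$ have the same parameter and consist of three independent observations:
\begin{align}
&\bar\mu\sim\Nor\big(\mu,\ \sigma^2t_n^{2\gamma-2}v(\gamma,\psi)\big),\label{obs1}\\
&\sigma\big(B^\gamma_{t_i}-(t_i/t_n)B^\gamma_{t_n}\big),\qquad 1\le i<n,\label{obs2}\\
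&\mathrm dZ_\lambda=\psi(\lambda)\dif\lambda+\sqrt{2\pi/L}\dif W_\lambda,\qquad \lambda>0.\label{obs3}
\end{align}
Here $W$ is a Brownian motion and
\[
v(\gamma,\psi)=\frac{\Gamma(2\gamma+1)\sin(\pi\gamma)\Gamma(2-2\gamma)\Gamma(3-2\gamma)}{\Gamma(3/2-\gamma)^2}\,
\exp\Big(\frac{1-\gamma}\pi\int_\R\frac{\psi(\lambda)\dif\lambda}{(1-\gamma)^2+\lambda^2}\Big).
\]
Our main result compares these experiments in the Le Cam distance $\Delta$.

\begin{theorem}\label{T2}
Assume Hypotheses \ref{H1} and \ref{H2}.
\begin{enumerate}
\item If $\beta>1/2$ and $1/\beta+1/q<2$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$.
\item If $\beta\le1/2$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$ for all $q$ and $M$.
\end{enumerate}
\end{theorem}

For the families with two indices, maximum likelihood attains the resulting bounds. Let $\mathbf F_n$ be the Fisher information matrix of $(\log\sigma,\gamma)$ in the fractional Brownian sample \eqref{obs2}.

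\begin{theorem}\label{T3}
Assume Hypothesis \ref{H2}. Parametrize family (2) or (3) of Theorem \ref{T1} by $(\gamma,K)$ in a compact rectangle contained in $\{0<\gamma<1,\ \gamma<K<2\}$, with the true value in its interior. Then
\[
\iota:=\frac1{4\pi}\int_\R(\partial_K\psi_{\gamma,K})^2\dif\lambda>0 .
\]
For large $n$ the likelihood of $\mathbf X$ almost surely has a global maximizer $(\hat\mu_n,\hat\sigma_n,\hat\gamma_n,\hat K_n)$, and
\[
\left(\frac{t_n^{1-\gamma}(\hat\mu_n-\mu)}{\sigma\sqrt{v(\gamma,\psi)}},\ \ 
\mathbf F_n^{1/2}\binom{\log(\hat\sigma_n/\sigma)}{\hat\gamma_n-\gamma},\ \ 
\sqrt{\iota L}\,(\hat K_n-K)\right)\stackrel{law}{\longrightarrow}\Nor_4(0,\Id).
\]
With this normalization the local experiments converge to the standard Gaussian shift on $\R^4$. The limit law is therefore the efficient one of H\'ajek and Le Cam.
\end{theorem}

\begin{remark}
(a) By Theorem \ref{T2}, every procedure for $\mathcal G_n$ has a possibly randomized counterpart for $\mathcal E_n$ with asymptotically the same law, and conversely. The variance in \eqref{obs1} is asymptotically that of \eqref{gls}, so ignorance of the covariance costs nothing in estimating $\mu$. Likewise $(\sigma,\gamma)$ can be estimated as well as for fractional Brownian motion.

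(b) All other features of the covariance are learned from an effective sample of size $L$. For instance, the increments are stationary exactly when $\psi=0$. For $\varphi\in\Psi$, the best asymptotic power of a level $\alpha$ test of $\psi=0$ against $\psi=\varphi/\sqrt L$ is $\Phi(\|\varphi\|_2/\sqrt{4\pi}+\Phi^{-1}(\alpha))$, where $\Phi$ is the normal distribution function.

(c) Take bifractional Brownian motion and $t_i=i$. Then $HK$ has rate $\sqrt n$, while $K$ and $H=\gamma/K$ have rate $\sqrt{\log n}$. So does the scale $2^{(K-1)/2}\sigma$ used in \cite{Luo}, whose rate is $\sqrt n$ when the indices are known. At $(H,K)=(1/2,1)$ one finds $\partial_K\psi=\pi/(2\cosh\pi\lambda)$, and $\hat K_n$ has asymptotic variance $8/\log n$.

(d) The closest earlier theorem is that of Golubev, Nussbaum and Zhou \cite{GNZ}, who proved white noise equivalence for a stationary Gaussian sequence with smoothness above $1/2$. See \cite{BMR} for locally stationary sequences. Here the stationary process is sampled at the very uneven times $\log t_i$, through an unknown power weight, and all frequencies occur. This produces the splitting into three experiments with different rates.
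\end{remark}

Section 2 collects the tools. Sections 3, 4 and 5 prove the three theorems.

\section{Preliminary}
Positive constants $c,C$ depend only on the constants in the hypotheses, and in Section 5 on the rectangle. In Section 4 all limits are uniform in the parameter. For operators, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. A function of $\lambda$ also denotes the operator of multiplication by it.

\subsection{Zero-Mean Gaussian Processes}
Put $c_\gamma=\Gamma(2\gamma+1)\sin(\pi\gamma)/(2\pi)$. If $\nu$ is a finite combination of point evaluations that annihilates constants, and $\hat\nu(\xi)=\nu(e^{i\xi\cdot})$, then
\begin{equation}\label{harm}
\E(\nu B^\gamma)^2=c_\gamma\int_\R|\hat\nu(\xi)|^2|\xi|^{-1-2\gamma}\dif\xi .
\end{equation}
Since $\cosh\pi\lambda=\pi|\Gamma(\frac12+i\lambda)|^{-2}$, we have
\begin{equation}\label{outer}
f_\gamma(\lambda)=c_\gamma|g_\gamma(i\lambda)|^2,\qquad g_\gamma(z)=\frac{\Gamma(1-\gamma+z)}{(\gamma+z)\Gamma(\frac12+z)} .
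\end{equation}
Stirling's formula gives, for $j\ge1$ and locally uniformly in $\gamma\in(0,1)$,
\begin{equation}\label{stirling}
f_\gamma\asymp\jb\lambda^{-1-2\gamma},\qquad
|\partial_\lambda^j\log f_\gamma|\le C_j\jb\lambda^{-j},\qquad
\big|\partial_\gamma^j\log(\jb\lambda^{1+2\gamma}f_\gamma)\big|\le C_j .
\end{equation}

We always write $\phi=e^\psi-1$. This function satisfies the bounds defining $\Psi$ with a larger $M$. Suppose that $\beta>1/2$, and fix $\beta'\in(1/2,\beta)$. Then $\Psi$ is bounded in the Sobolev space $H^{\beta'}$, and it is compact in $L^2$ and in the uniform norm. On an interval of length $h$, the squared oscillation of a function is at most $Ch^{2\beta'-1}$ times its squared Gagliardo $H^{\beta'}$ seminorm on that interval. Hence
\begin{equation}\label{osc}
\sum_{j\ge1}\big(\osc_{[(j-1)h,jh]}\psi\big)^2\le Ch^{2\beta'-1},
\end{equation}
and the same holds for $\phi$.

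\subsection{Gaussian Experiments}
For two experiments with the same parameter set, $\Delta$ is the infimum of those $\epsilon$ for which each experiment can be transformed into the other by a Markov kernel, with total variation error at most $\epsilon$ for all parameter values \cite{LY}. It is a pseudometric. It is unchanged by passing to a sufficient statistic or by adjoining independent parameter-free noise. We write $\approx$ when $\Delta\to0$. The Hellinger distance dominates total variation. Its square is subadditive over products and is at most the Kullback--Leibler divergence $\mathrm{KL}$.

We use three standard facts. In infinite dimension, $\Nor(0,\Sigma)$ is the law of a Gaussian sequence of coordinates.

\smallskip
(G1) If $\Sigma$ and $\Sigma'$ have spectra in a fixed compact subset of $(0,\infty)$, then the divergence between $\Nor(0,\Sigma)$ and $\Nor(0,\Sigma')$ is at most $C\|\Sigma-\Sigma'\|_\HS^2$.

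(G2) Let $U$ be a contraction, $Y\sim\Nor(0,\Id+E)$, and $\zeta\sim\Nor(0,\Id)$ independent of $Y$. Then $U^*Y+(\Id-U^*U)^{1/2}\zeta\sim\Nor(0,\Id+U^*EU)$.

(G3) On positive definite matrices, $\dd(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_\HS$ is a metric that is invariant under congruence \cite[Chapter 6]{Bha}. By interlacing, it does not increase on passing to principal submatrices. Under the condition in (G1) it is comparable to $\|\Sigma-\Sigma'\|_\HS$. If $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, the Hellinger affinity of the two centered normal laws is
\[
\prod_j\cosh(\tfrac12\log\lambda_j)^{-1/2}\le Ce^{-c\,\dd(\Sigma,\Sigma')} .
\]

\section{Proof of Theorem \ref{T1}}
We follow the computations of \cite{LN,LV}. For $0<K<1$, and by analytic continuation for $0<K<2$,
\[
x^K+y^K-(x+y)^K=\frac K{\Gamma(1-K)}\int_0^\infty(1-e^{-rx})(1-e^{-ry})r^{-1-K}\dif r .
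\]
The Mellin transform of $1-e^{-r}$ is $-\Gamma(z)$ for $-1<\Re z<0$. Plancherel's formula on the line $\Re z=-K/2$ gives
\[
s^{2HK}+t^{2HK}-(s^{2H}+t^{2H})^K=(st)^{HK}\int_\R(s/t)^{i\lambda}w_{H,K}(\lambda)\dif\lambda .
\]
By the reflection formula, $\frac12w_{1/2,2\gamma}=f_\gamma\cos\pi\gamma/\cosh\pi\lambda$. The three expressions for $e^\psi$ follow by linearity.

These expressions are strictly positive in case (1). They are also positive in cases (2) and (3) when $K\ge1$, because then $w_{H,K}\le0$. For $K<1$ we use an expansion in the spirit of \cite{HV}. For nonzero real $s,t$ put $Q=|s|^{2H}+|t|^{2H}$. Since $|2R_H|\le Q$, the binomial series gives
\[
Q^K-|t-s|^{2HK}=\sum_{m\ge1}a_mQ^{K-m}R_H(s,t)^m,\qquad a_m>0 .
\]
Every term is a positive semidefinite kernel, because $Q^{K-m}$ is a mixture of the kernels $e^{-rQ}$. So in the positive semidefinite order, covariance (2) dominates a positive multiple of $Q^{K-1}R_H$. Taking even parts shows the same for (3), with $R_H$ replaced by the sub-fractional covariance, which is case (1) with $\kappa=1$. The spectral density of either product is the convolution of a nonzero finite measure with a positive continuous density. It is therefore positive everywhere.

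Finally, $w_{H,K}$ and all its derivatives in $(\lambda,H,K)$ decay exponentially in $\lambda$, while $1/f_\gamma$ and its derivatives grow at most polynomially. These bounds are locally uniform in the parameters. Hence $e^\psi-1$ is smooth with values in the Schwartz space, and $e^\psi$ is locally uniformly bounded below. The assertion about $\psi$ follows. \qed

\section{Proof of Theorem \ref{T2}}
Until the proof of part 2 we assume $1/\beta+1/q<2$, so that $\beta>1/2$ and $q>1$.

\subsection{Hierarchical coordinates}
We use Schauder coefficients, as in \cite{CKR}, but along the farthest-point ordering of the observation times, as in \cite{SSO}. Put $\tau_0=0$. For $1\le k\le n$ let $\tau_k$ be an observation time farthest from $\{\tau_0,\dots,\tau_{k-1}\}$, and let $\delta_k$ be its distance from that set. Then $\tau_1=\delta_1=t_n$ and $\delta_k$ is nonincreasing. For $k\ge2$ let $l_k<\tau_k<r_k$ be the neighbors of $\tau_k$ among the earlier points, and put $I_k=[l_k,r_k]$. Define
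\[
\nu_1F=F(t_n)-F(0),\qquad
\nu_kF=\delta_k\Big(\frac{F(\tau_k)-F(l_k)}{\tau_k-l_k}-\frac{F(r_k)-F(\tau_k)}{r_k-\tau_k}\Big).
\]
The map $\mathbf X\mapsto(\nu_kX)_{k\le n}$ is triangular and invertible. The vector $Y=(\nu_kX)_{k\ge2}$ does not involve $\mu$, and it is in linear bijection with $(X_{t_i}-(t_i/t_n)X_{t_n})_{i<n}$.

Say that $k$ has \emph{level} $j$ if $2^{-j}\le\delta_k/t_n<2^{1-j}$. Only $k=1$ has level $0$. Let $j\ge1$, and consider the set consisting of $0$ and the points of level less than $j$. The points of level $j$ are at distance less than $2^{1-j}t_n$ from this set. They are at distance at least $2^{-j}t_n$ from it and from each other. So each gap of the set contains at most two of them. It follows that the intervals $I_k$ of level $j$ cover almost every point at most twice, and that the number $m_j$ of indices of level at most $j$ satisfies
\begin{equation}\label{triple}
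m_j\le3m_{j-1}.
\end{equation}

Let $\bS(\gamma,\psi)$ be the covariance matrix of $(\delta_k^{-\gamma}\nu_kG)_{k\le n}$. By \eqref{spec}, $\bS(\gamma,\psi)=T_\gamma^*e^\psi T_\gamma$, where $T_\gamma:\mathbb C^n\to L^2(\R)$ is given by
\[
(T_\gamma x)(\lambda)=\sqrt{f_\gamma(\lambda)}\,\sum_kx_k\delta_k^{-\gamma}\,\nu_k(t\mapsto t^{\gamma+i\lambda}).
\]

\begin{lem}\label{L1}
For every choice of observation times,
\[
c\Id\le\bS(\gamma,\psi)\le C\Id,\qquad \|\partial_\gamma^jT_\gamma\|\le C\quad(j=0,1,2),\qquad
\|\varphi T_\gamma\|_\HS\le C\sqrt{1+L}\,\|\varphi\|_2\quad(\varphi\in L^2).
\]
\end{lem}

\begin{proof}
For the first assertion we may take $\psi=0$, because $\psi$ is bounded, and $t_n=1$, by scaling. The bounds will be locally uniform in $\gamma\in(0,1)$.

For any interval $I$ and any $\Omega>0$,
\[
(\osc_IF)^2\le8\int_I\big(\Omega|F|^2+\Omega^{-1}|F'|^2\big).
\]
If $|I|\le1/\Omega$ this is the Cauchy--Schwarz inequality. Otherwise, bound $|F(t)|$ by averaging over a subinterval of length $1/\Omega$ that contains $t$. For $k\ge2$ we have both $|\nu_kF|\le2\osc_{I_k}F$ and $|\nu_kF|\le\delta_k\osc_{I_k}F'$. So if $F\in L^2$ has Fourier transform supported in $[-\Omega,\Omega]$, then
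\[
\sum_{k\text{ of level }j}|\nu_kF|^2\le C\,\Omega\min(1,2^{-j}\Omega)^2\|F\|_2^2\qquad(j\ge1).
\]
Let $\nu=\sum_{k\ge2}x_k\delta_k^{-\gamma}\nu_k$, and let $x^{(j)}$ be the part of $x$ of level $j$. By duality with $\Omega=2^m$, $m\in\mathbb Z$,
\[
\Big(\int_{2^{m-1}<|\xi|\le2^m}|\hat\nu(\xi)|^2|\xi|^{-1-2\gamma}\dif\xi\Big)^{1/2}
\le C\sum_{j\ge1}2^{(j-m)\gamma}\min(1,2^{m-j})\,|x^{(j)}| .
\]
The right side is a convolution with a summable sequence. Young's inequality and \eqref{harm} give $\E(\nu B^\gamma)^2\le C|x|^2$. Since $\E(\nu_1B^\gamma)^2=1$, the upper bound follows.

For Brownian motion the variables $\nu_kB^{1/2}$ are independent, with variances at least $\delta_k$. Thus the covariance of $\sum x_k\delta_k^{-\gamma}\nu_kB^{1/2}$ and $\sum x_k\delta_k^{\gamma-1}\nu_kB^{1/2}$ is at least $|x|^2$. Write this covariance by \eqref{harm}, and factor $|\xi|^{-2}=|\xi|^{-1/2-\gamma}|\xi|^{-1/2-(1-\gamma)}$. The Cauchy--Schwarz inequality gives
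\[
|x|^4\le C\,\big(x'\bS(\gamma,0)x\big)\big(x'\bS(1-\gamma,0)x\big).
\]
So the upper bound at $1-\gamma$ implies the lower bound at $\gamma$.

Define $\widetilde T_z$ like $T_\gamma$, with $\gamma$ replaced by $z$ and $\sqrt{f_\gamma}$ by $\jb\lambda^{-1/2-z}$. It is holomorphic for $0<\Re z<1$. If $|y|\le1$ and $\tilde x_k=\delta_k^{-iy}x_k$, then
\[
|\widetilde T_{\gamma+iy}x(\lambda)|\le C|T_\gamma\tilde x(\lambda+y)| .
\]
Hence $\|\widetilde T_z\|\le C$ on a fixed complex neighborhood of $[\gamma_-,\gamma_+]$. Cauchy's estimates and \eqref{stirling} prove the second assertion.

Finally, $T_\gamma x=\sqrt{f_\gamma}\,p$, where $p$ is a combination of the functions $t_i^{i\lambda}$. Choose a smooth $\chi$ equal to $1$ on $[\log t_1,\log t_n]$ with $\|\chi\|_{H^2}^2\le C(1+L)$, and write $\chi(y)=\int e^{iy\xi}\hat\chi(\xi)\dif\xi$. Then $p(\lambda)=\int p(\lambda+\xi)\hat\chi(\xi)\dif\xi$. Since $f_\gamma(\lambda)\le C\jb\xi^3f_\gamma(\lambda+\xi)$,
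\[
|T_\gamma x(\lambda)|^2\le C\|T_\gamma x\|_2^2\int\jb\xi^3|\hat\chi(\xi)|^2\dif\xi\le C(1+L)|x|^2 .
\]
Take the supremum over $|x|=1$ and integrate against $|\varphi|^2$.
\end{proof}

Write $\vartheta=(\log\sigma,\gamma)$. For an increment $u=(u_1,u_2)$ of $\vartheta$, put
\[
b_k=u_1+u_2\log\delta_k,\qquad \bB=\operatorname{diag}(b_k),\qquad
\|u\|^2=\sum_{k\ge2}b_k^2,\qquad |u|_\infty=|u_2|+\max_{k\ge1}|b_k| .
\]
These norms do not depend on $\vartheta$. Under $(\vartheta+u,\psi)$, the vector $(\sigma^{-1}\delta_k^{-\gamma}\nu_kX)_{k\le n}$ has covariance
\begin{equation}\label{cov}
e^\bB\,\bS(\gamma+u_2,\psi)\,e^\bB .
\end{equation}
A superscript $\circ$ denotes restriction to the indices $k\ge2$. The distance $\dd$ between two parameter values means the distance between the corresponding covariance matrices of $Y$.

By Hypothesis \ref{H2}, the gaps that cover $[t_n/2,t_n]$ have length at most $Ct_ne^{-aL}$. Hence $L\le C\log n$, and $\log(\delta_1/\delta_n)\le L+A\log n\le C\log n$. Put $\varepsilon_n=n^{-1/2}\log n$. Then $\varepsilon_nL^m\to0$ for every $m$.

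\begin{lem}\label{L2}
For large $n$,
\[
\sqrt n\,|u_2|\le C\|u\|,\qquad |u|_\infty\le C\varepsilon_n\|u\|,\qquad
\dd\big((\vartheta,\psi),(\vartheta+u,\psi)\big)\ge c\|u\| .
\]
\end{lem}

\begin{proof}
Fix $A_1\ge1$. The indices $k\ge2$ with $|b_k|<A_1|u_2|$ have levels in some range $(j,j+p]$, where $j\ge0$ and $p$ depends only on $A_1$. By \eqref{triple} there are at most $(1-3^{-p})n$ of them. Thus
\begin{equation}\label{spread}
\#\{k\ge2:\ |b_k|\ge A_1|u_2|\}\ge3^{-p}n-1 .
\end{equation}
This gives the first inequality. The second follows from $|b_k|\le\|u\|/\sqrt{n-1}+|u_2|\log(\delta_1/\delta_n)$.

Let $\bS=\bS(\gamma,\psi)$ and $\widetilde\bS=\bS(\gamma+u_2,\psi)$. By Lemma \ref{L1} their spectra lie in a fixed interval $[e^{-A_0},e^{A_0}]$, and $y_k=\frac12\log(\widetilde\bS_{kk}/\bS_{kk})$ satisfies $|y_k|\le\min(A_0,C_0|u_2|)$ for a constant $C_0\ge1$. Let $\mathcal I=\{k\ge2:|b_k|>2A_0\}$. Restrict to $\mathcal I$, and compare the two covariances with $\Id$ and $e^{2\bB}$. By (G3),
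\[
\dd\ge2\Big(\sum_{\mathcal I}b_k^2\Big)^{1/2}-2A_0\sqrt{\#\mathcal I}\ge\Big(\sum_{\mathcal I}b_k^2\Big)^{1/2}.
\]
On the remaining indices, both matrices have spectra in a fixed compact subset of $(0,\infty)$. There $\dd$ dominates a multiple of the Euclidean distance between their diagonals. Together these bounds give $\dd^2\ge c\sum_{k\ge2}(b_k+y_k)^2$. By \eqref{spread} with $A_1=2C_0$, the last sum is at least $cnu_2^2$, and hence at least $c\sum y_k^2$. It is therefore at least $c\|u\|^2$.
\end{proof}

Define
\[
J_u=T^\circ_{\gamma+u_2}e^{\bB^\circ}\bS^\circ(\gamma,0)^{-1/2},\qquad J=J_0,\qquad E_u=J_u^*J_u-\Id .
\]
Then $J$ is an isometry. After a linear transformation that depends only on $\vartheta$, the law of $Y$ under $(\vartheta+u,\psi)$ is
\begin{equation}\label{white}
\Nor(0,\ \Id+E_u+J_u^*\phi J_u).
\end{equation}
For $|u|_\infty\le1$ the two lemmas give
\begin{equation}\label{Ju}
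\|J_u-J\|\le C|u|_\infty,\qquad \|J_u-J\|_\HS\le C\|u\|,\qquad \|\varphi J_u\|_\HS\le C\sqrt L\,\|\varphi\|_2 .
\end{equation}

\subsection{Comparison with white noise}
As in \cite{GNZ}, we bracket the experiment between two experiments that are diagonal in a Fourier basis. We do this with smooth overlapping windows of the type used in \cite{CM}.

Identify the real space $L^2(\R,\mathrm dx)$ with its image under the unitary Fourier transform, and put $e_x(\lambda)=e^{i\lambda x}$. Multiplication by $\phi$ becomes convolution with a function $k$ such that $\int\jb z^{2\beta'}k(z)^2\dif z\le C$. Let $\mathbf 1_I$ be multiplication by the indicator of $I$ in the variable $x$. For a bounded operator $O$ and a bounded $\varphi\in L^2$,
\begin{equation}\label{hs}
\|O\varphi\mathbf 1_I\|_\HS^2=\frac1{2\pi}\int_I\|O(\varphi e_x)\|_2^2\dif x .
\end{equation}
Let $\mathcal H_N$ be the space of real functions with $g(x+N)=-g(x)$, with the norm of $L^2(0,N)$. Let $\phi_N$ be convolution with $k$ on $\mathcal H_N$. In the trigonometric basis it is diagonal, with the double eigenvalues $\phi(2\pi(j-\frac12)/N)$, $j\ge1$.

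\begin{lem}\label{L3}
Put $r=L^{1/3}$, $N_-=L-5r$ and $N_+=L+3r$. For each $\gamma$ there are contractions $U_-:\mathcal H_{N_-}\to\R^{n-1}$ and $U_+:\R^{n-1}\to\mathcal H_{N_+}$, not depending on $\psi$, such that
\[
\|U_-^*J^*\phi JU_--\phi_{N_-}\|_\HS\to0,\qquad \|U_+^*\phi_{N_+}U_+-J^*\phi J\|_\HS\to0 .
\]
\end{lem}

\begin{proof}
Translations in $x$ commute with $\phi$, so we may assume $t_1=1$. The points $x_i=\log t_i$ then lie in $[0,L]$.

\emph{Windows.} Given an interval $I$, put $N=|I|+r$. Let $\chi$ equal $1$ on $I$ and fall to $0$ on each side along a quarter of a cosine wave of length $r$. Then $\sum_{m}\chi(x+mN)^2=1$. So $Vg=\chi g$ is an isometry from $\mathcal H_N$ into $L^2(\R)$, and its range contains $L^2(I)$. A direct computation gives
\[
(\phi_N-V^*\phi V)g(x)=\int_\R k(z)\,\rho(x,z)\,g(x-z)\dif z,
\]
where $\rho(x,z)=\frac12\sum_m(\chi(x+mN)-\chi(x-z+mN))^2\in[0,1]$. Moreover
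\[
\int_0^N\rho(x,z)^2\dif x\le\tfrac12\|\chi-\chi(\cdot-z)\|_2^2\le C\min(z^2/r,\,|z|,\,N).
\]
On $Z_m=\{|z-mN|\le N/2\}$, the last expression is at most $Cr^{1-2\beta'}\jb m^{-2\beta'}|z|^{2\beta'}$. Split the integral over $z$ into the sets $Z_m$ and use the Cauchy--Schwarz inequality in $m$. This gives
\begin{equation}\label{window}
\|\phi_N-V^*\phi V\|_\HS\le Cr^{1/2-\beta'}\sum_m\jb m^{-\beta'}\Big(\int_{Z_m}|z|^{2\beta'}k^2\Big)^{1/2}\le Cr^{1/2-\beta'} .
\end{equation}
Let $V_+$ and $V_-$ correspond to $I=[-r,L+r]$ and $I=[3r,L-3r]$, respectively.

\emph{The upper bracket.} In the variable $x$, a unit vector $F$ in the range of $J$ has the form $k_0*\mathfrak m$. Here $k_0$ is the inverse Fourier transform of $\sqrt{f_\gamma}$, and $\mathfrak m$ is a measure on $[0,L]$ with $\|\mathfrak m\|_{H^{-2}}\le C$. By \eqref{stirling}, $k_0$ is smooth away from the origin, and all its derivatives decay faster than any power. Test $\mathfrak m$ against $k_0(x-\cdot)$ times a cutoff that equals $1$ on $[0,L]$ and vanishes outside $[-1,L+1]$. This gives $|F(x)|\le C_m\operatorname{dist}(x,[0,L])^{-m}$ for every $m$, when that distance is at least $2$. With $Q=V_+V_+^*$ we obtain $\|(\Id-Q)J\|\le Cr^{-3}$. By \eqref{Ju} and \eqref{hs},
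\[
\|J^*Q\phi QJ-J^*\phi J\|_\HS\le\|(\Id-Q)J\|\,\big(\|\phi Q\|_\HS+\|\phi J\|_\HS\big)\le CL^{-1/2}.
\]
In view of \eqref{window}, we can take $U_+=V_+^*J$.

\emph{The lower bracket.} Let $P=JJ^*$. Its range contains
\[
\sqrt{f_\gamma}\,\big(e_{x_i}-e^{-(1-\gamma)(L-x_i)}e_L\big),\qquad i<n .
\]
By Hypothesis \ref{H2}, every $x\in[r,L-r]$ is within $Ce^{-ar}$ of some $x_i$. Also $\|\sqrt{f_\gamma}(e_x-e_y)\|_2\le C|x-y|^\gamma$. Hence
\[
\|(\Id-P)(\sqrt{f_\gamma}\,e_x)\|_2\le Ce^{-cr}\qquad(r\le x\le L-r).
\]
Fix a smooth even function $\omega_0$ with $0\le\omega_0\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\omega(\lambda)=\omega_0(\lambda/L)$. By \eqref{stirling},
\[
\omega/\sqrt{f_\gamma}=\int k_1(y)e_y\dif y,\qquad |k_1(y)|\le C_mL^{5/2}\jb y^{-m}.
\]
Thus $\omega e_x=\int k_1(y)\sqrt{f_\gamma}\,e_{x+y}\dif y$. For $x\in[2r,L-2r]$ and $m\ge2$ it follows that
\[
\|(\Id-P)(\omega e_x)\|_2\le C_mL^{5/2}(e^{-cr}+r^{1-m}).
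\]
The range of $V_-$ lies in $L^2(2r,L-2r)$, so \eqref{hs} gives $\|(\Id-P)\omega V_-\|_\HS\to0$. Take $U_-=J^*\omega V_-$. Then $U_-^*J^*\phi JU_-=V_-^*\omega P\phi P\omega V_-$ differs from $V_-^*\omega^2\phi V_-$ by $o(1)$ in Hilbert--Schmidt norm. By \eqref{hs}, the latter operator differs from $V_-^*\phi V_-$ by at most $CL^{1/2-q}$. Now use \eqref{window}.
\end{proof}

Let $\mathcal W_n$ be the experiment \eqref{obs3}. The next proof is a version, for gamma variables on a half-line, of the dyadic quantile coupling of \cite{BCLZ}.

\begin{lem}\label{L4}
If $N=L+o(\sqrt L)$, then $\{\Nor(0,\Id+\phi_N):\psi\in\Psi\}\approx\mathcal W_n$.
\end{lem}

\begin{proof}
Replacing $L$ by $N$ in \eqref{obs3} costs at most $C|\sqrt N-\sqrt L|\to0$. Put $h=2\pi/N$, and let $\Gamma_m$ denote a gamma variable with shape $m$ and scale $1$. A sufficient statistic in the first experiment is the independent sequence $\psi((j-\frac12)h)+\log\Gamma_1^{(j)}$, $j\ge1$. The laws of $\log\Gamma_m$ and $y+\log\Gamma_m$ have affinity $\cosh(y/2)^{-m}$, so their squared Hellinger distance is at most $my^2/4$.

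Choose $\alpha_1>1/(4\beta)$ and $\alpha_2>1/(2q)$ with $2\alpha_1+\alpha_2<1$. Choose a power of two $m_*$ such that $h_*=m_*h\asymp L^{-\alpha_1}$, and a multiple $\Omega\asymp L^{\alpha_2}$ of $h_*$. Let $\psi_j$ be the mean of $\psi$ on $[(j-1)h,jh]$. By \eqref{osc}, in both experiments we may replace $\psi$ by the step function with values $\psi_j$. Since $\sum_{jh>\Omega}\psi_j^2\le CL\Omega^{-2q}\to0$, we may also discard the indices with $jh>\Omega$. It remains to compare the independent sequences
\begin{equation}\label{seq}
(\psi_j+\log\Gamma_1^{(j)})_{j\le\Omega/h}\qquad\text{and}\qquad(\psi_j+\xi_j)_{j\le\Omega/h},\quad\xi_j\sim\Nor(0,1).
\end{equation}

\emph{One merging step.} Let $Y_\pm=\bar\psi\pm\eta+\log\Gamma_m^\pm$ be independent. We construct a bijection, depending only on $m$, that takes $(Y_+,Y_-)$ to a law within squared Hellinger distance
\begin{equation}\label{merge}
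C(\eta^2+m\eta^4)
\end{equation}
of the product of the law of $\bar\psi+\log\Gamma_{2m}$ and $\Nor(\sqrt{2m}\,\eta,1)$.

The variable $\rho=\frac12\log(\Gamma_m^+/\Gamma_m^-)$ is independent of $\Gamma_{2m}=\Gamma_m^++\Gamma_m^-$. Its density $p$ is proportional to $\cosh^{-2m}$, and $\E\rho^2\le1/m$. We have
\[
\tfrac12(Y_+-Y_-)=\eta+\rho,\qquad \log(e^{Y_+}+e^{Y_-})=\bar\psi+\log\Gamma_{2m}+\varsigma,
\]
where $\varsigma=\log\cosh(\rho+\eta)-\log\cosh\rho$. Since $|\varsigma|\le|\eta|(|\rho|+|\eta|)$, conditioning on $\rho$ shows that deleting $\varsigma$ costs at most \eqref{merge}.

Let $\mathsf q$ be the increasing odd bijection for which $\mathsf q(\rho)\sim\Nor(0,1)$. The density of $\tanh\rho$ is proportional to $(1-y^2)^{m-1}$ on $(-1,1)$, and its ratio to $e^{-(m-1)y^2}$ is nonincreasing in $|y|$. Therefore $\mathsf q(x)\ge\sqrt{2m-2}\,\tanh x$ for $x\ge0$. By symmetry we may assume $\eta\ge0$. Then $p(x-\eta)\ge p(x+\eta)$ for $x\ge0$. Using $\tanh'x\ge1-x^2$, we get
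\begin{align*}
\E\,\mathsf q(\eta+\rho)&=\int_0^\infty\mathsf q(x)\big(p(x-\eta)-p(x+\eta)\big)\dif x\\
&\ge\sqrt{2m-2}\ \E\tanh(\eta+\rho)\ \ge\ \sqrt{2m-2}\ \eta\,(1-\eta^2-1/m).
\end{align*}
Put $z=\sqrt{2m}\,\eta$. The divergence of the law of $\eta+\rho$ from that of $\rho$ is $2m\E\varsigma\le z^2/2$, because $(\log\cosh)''\le1$. Hence the divergence of the law of $\mathsf q(\eta+\rho)$ from $\Nor(z,1)$ equals
\[
2m\E\varsigma-z\,\E\,\mathsf q(\eta+\rho)+z^2/2\le z^2(2/m+\eta^2).
\]
This proves \eqref{merge}.

\emph{Iteration.} Apply this step to adjacent pairs, successively for $m=1,2,4,\dots,m_*/2$. After each stage replace the law by the product law just described. At stage $m$, the numbers $\eta$ are half-differences of the means of $\psi$ over adjacent intervals of length $mh$. Jensen's inequality and Hypothesis \ref{H1} give $\sum|\eta|^p\le C(mh)^{p\beta-1}$ for $p=2,4$. The Hellinger errors of the stages therefore add up to at most
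\[
C\sum_m\big((mh)^{2\beta-1}+L(mh)^{4\beta}\big)^{1/2}\le C\big(h_*^{2\beta-1}+Lh_*^{4\beta}\big)^{1/2}\to0 .
\]
There remain $\Omega/h_*$ gamma variables. By Stirling's formula, the divergence of $\Nor(0,1/m)$ from the law of $\log(\Gamma_m/m)$ is $O(1/m)$. Replacing all the remaining variables by normal ones thus costs a divergence of at most $C\Omega/(Lh_*^2)\to0$. The resulting law is that of the Haar transform of the second sequence in \eqref{seq}.
\end{proof}

\subsection{The drift}
Write $\hat\mu(\gamma,\psi)$ for the estimator \eqref{gls} computed with the covariance \eqref{spec}. At the true parameter it is independent of $Y$. The difference of two such estimators is a linear function of $Y$. Since only $\nu_1X$ has nonzero mean,
\begin{equation}\label{D}
D=\sigma^{-2}t_n^{2-2\gamma}\big(\bS(\gamma,\psi)^{-1}\big)_{11}.
\end{equation}
Whitening at the true parameter and using \eqref{cov}, we obtain
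\begin{equation}\label{plug}
\sqrt D\,\big(\hat\mu(\gamma+u_2,\tilde\psi)-\mu\big)=\frac{\mathbf e'(\Id+\mathbf E)^{-1}\zeta}{\mathbf e'(\Id+\mathbf E)^{-1}\mathbf e}.
\end{equation}
Here $\zeta\sim\Nor_n(0,\Id)$, the unit vector $\mathbf e$ does not depend on $(u,\tilde\psi)$, and
\[
\Id+\mathbf E=\bS(\gamma,\psi)^{-1/2}e^\bB\bS(\gamma+u_2,\tilde\psi)e^\bB\bS(\gamma,\psi)^{-1/2}.
\]
By Lemma \ref{L1}, $\|\mathbf E\|\le C(|u|_\infty+\|\tilde\psi-\psi\|_\infty)$ when $|u|_\infty\le1$.

For $\psi=0$ and equidistant times, the next lemma is contained in Adenstedt's theorem \cite{Ade}.

\begin{lem}\label{L5}
$(\bS(\gamma,\psi)^{-1})_{11}\to1/v(\gamma,\psi)$ uniformly on $[\gamma_-,\gamma_+]\times\Psi$.
\end{lem}

\begin{proof}
By Lemma \ref{L1}, the left side is Lipschitz in $\gamma$ and in the uniform norm of $\psi$, uniformly in $n$. By compactness it suffices to prove pointwise convergence. We may take $t_n=\sigma=1$. Put $z=1-\gamma$.

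The stationary process $\widetilde G_x=e^{-\gamma x}G_{e^x}$ has a canonical representation $\widetilde G_x=\int_{-\infty}^xg(x-y)\dif W_y$, in which $\widetilde G$ and $\mathrm dW$ generate the same linear past \cite{DM}. The Laplace transform $\hat g$ is outer, with $|\hat g(i\lambda)|^2=2\pi f_\gamma e^\psi$. The function $g_\gamma$ in \eqref{outer} is outer, since it and its reciprocal are holomorphic and polynomially bounded on $\{\Re z\ge0\}$. Hence
\[
\hat g(z)^2=2\pi c_\gamma\,g_\gamma(z)^2\exp\Big(\frac z\pi\int_\R\frac{\psi(\lambda)\dif\lambda}{z^2+\lambda^2}\Big)=\frac{v(\gamma,\psi)}{2z}.
\]
The variable $\Xi=\hat g(z)^{-1}\int_{-\infty}^0e^{zy}\dif W_y$ belongs to the closed span of $\{G_t:t\le1\}$, and $\E\,\Xi G_t=t$ for $t\le1$. So $\mathbf t'\mathbf V^{-1}\mathbf t$ is the variance of its projection on the span of the $G_{t_i}$. The observation times become dense in $[0,1]$, so this variance tends to $\E\,\Xi^2=1/v(\gamma,\psi)$.
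\end{proof}

\subsection{Proof of Theorem \ref{T2}.1}
Let $\mathcal Y_n$ be the experiment of observing $Y$, and let $\mathcal F_n$ be the experiment \eqref{obs2}. Up to a linear bijection, $\mathcal F_n$ is $\mathcal Y_n$ with $\psi$ set to $0$. Steps 1--3 prove
\begin{equation}\label{split}
\mathcal Y_n\approx\mathcal F_n\otimes\mathcal W_n .
\end{equation}

\emph{Step 1: splitting near a known $\vartheta$.} Fix $\vartheta$, and restrict the parameter to $(\vartheta+u,\psi)$ with $\|u\|\le L^3$ and $\psi\in\Psi$ arbitrary. By Lemma \ref{L2} and \eqref{Ju},
\[
\|E_u\|\le C\varepsilon_nL^3,\qquad \|J_u^*\phi J_u-J^*\phi J\|_\HS\le C\varepsilon_nL^{7/2}\to0 .
\]
The matrix $J^*\jb\lambda^{-2q}J$ is real and positive semidefinite, with trace at most $CL$. Let $\Pi$ be its spectral projection for the eigenvalues greater than $L^{-2}$, and put $\Pi^\perp=\Id-\Pi$. Then $\operatorname{rank}\Pi\le CL^3$ and $\|\jb\lambda^{-q}J\Pi^\perp\|\le1/L$. It follows that
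\[
\|E_u\Pi\|_\HS\le C\varepsilon_nL^{9/2}\to0,\qquad
\|J^*\phi J\Pi^\perp\|_\HS\le L^{-1}\|\jb\lambda^q\phi J\|_\HS\le CL^{-1/2}.
\]
By (G1), we may replace the covariance in \eqref{white} by
\[
\Id+\Pi^\perp E_u\Pi^\perp+\Pi J^*\phi J\Pi .
\]
This matrix is block diagonal. One block depends only on $u$, and the other only on $\psi$. Complete each block to dimension $n-1$ by independent standard normal coordinates, and use the same bounds to remove the projections. The restricted $\mathcal Y_n$ is thus asymptotically equivalent to
\[
\{\Nor(0,\Id+E_u)\}\otimes\{\Nor(0,\Id+J^*\phi J)\}.
\]
The first factor is the restricted $\mathcal F_n$. By Lemma \ref{L3}, (G1) and (G2), the second factor can be generated from $\Nor(0,\Id+\phi_{N_+})$ and can generate $\Nor(0,\Id+\phi_{N_-})$, with vanishing errors. By Lemma \ref{L4} it is asymptotically equivalent to $\mathcal W_n$. This proves \eqref{split} on the restricted set, uniformly in $\vartheta$.

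\emph{Step 2: a preliminary estimator.} Take a maximal $1$-separated set in $\R\times[\gamma_-,\gamma_+]$ for the Euclidean norm $\|\cdot\|$, and call it the net. Let $\hat\vartheta$ maximize over the net the likelihood of $Y$ computed with $\psi=0$. If there is no maximizer, give it an arbitrary value.

Let $\vartheta_*$ be a net point within distance $1$ of the true $\vartheta$. Let $\mathcal A_x$ be the event that some net point at distance at least $x$ from $\vartheta_*$ has likelihood at least that of $\vartheta_*$. Off this event a maximizer exists, and it lies within $x$ of $\vartheta_*$. Let $P_*$ be the law of $Y$ under $(\vartheta_*,0)$. Each net point contributes to $P_*(\mathcal A_x)$ at most its Hellinger affinity with $P_*$. So (G3) and Lemma \ref{L2} give $P_*(\mathcal A_x)\le Ce^{-cx}$.

By \eqref{white}, \eqref{Ju} and (G1), the true law $P$ satisfies $\mathrm{KL}(P\|P_*)\le CL$. The entropy inequality gives, for $x\ge L$,
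\[
P(\mathcal A_x)\le\frac{\mathrm{KL}(P\|P_*)+\log2}{\log(1/P_*(\mathcal A_x))}\le\frac{CL}x .
\]
Hence $\|\hat\vartheta-\vartheta\|=O_P(L)$ uniformly. The same estimator is available in $\mathcal F_n$.

\emph{Step 3: removing the restriction.} Let $\xi$ be an independent Gaussian vector in $\R^2$ that is standard for $\|\cdot\|$. Given the data, the laws of $\hat\vartheta+L^2\xi$ and $\vartheta+L^2\xi$ are at total variation distance $O_P(1/L)$. So both sides of \eqref{split} are asymptotically unchanged if we adjoin an independent observation $\vartheta+L^2\xi$. With probability tending to one, a net point nearest to this observation is within $L^3$ of $\vartheta$. Apply the kernels of Step 1 centered at that net point. This proves \eqref{split}.

\emph{Step 4: the drift.} By compactness, the weak $L^2$ topology and the uniform topology agree on $\Psi$. Hence $\psi$ can be estimated from $\mathcal W_n$ consistently in the uniform norm, uniformly over $\Psi$. By \eqref{split} there is a randomized estimator $\hat\psi\in\Psi$, based on $Y$, with the same property. Step 2 and Lemma \ref{L2} give $\hat\gamma-\gamma=O_P(L/\sqrt n)$.

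Fix a small $\eta>0$ and a finite $\eta$-net $\{\psi^{(j)}\}$ of $\Psi$ in the uniform norm. Draw $\psi_0=\psi^{(j)}$ with probability proportional to $(2\eta-\|\hat\psi-\psi^{(j)}\|_\infty)_+$. Draw $\gamma_0$ from $\Nor(\hat\gamma,(\log n)^{-4})$ and project it onto $[\gamma_-,\gamma_+]$. These draws use only $Y$ and independent randomness. So they can be adjoined without loss both to $\mathcal E_n$ and to $\mathcal Y_n\otimes\{\Nor(\mu,1/D)\}$.

Given the draws, $\mathbf X$ is in bijection with $(Y,\hat\mu(\gamma_0,\psi_0))$. Given $Y$ and the draws, $\hat\mu(\gamma_0,\psi_0)$ is normal with variance $1/D$ and mean $\mu+\hat\mu(\gamma_0,\psi_0)-\hat\mu(\gamma,\psi)$. Hence
\[
\Delta\big(\mathcal E_n,\ \mathcal Y_n\otimes\{\Nor(\mu,1/D)\}\big)\le\sup\E\min\big(1,\sqrt D\,|\hat\mu(\gamma_0,\psi_0)-\hat\mu(\gamma,\psi)|\big).
\]
Replacing $(\hat\gamma,\hat\psi)$ by $(\gamma,\psi)$ in the draws changes their joint law with $Y$ by $o(1)$ in total variation. The draws are then independent of the data. Apply \eqref{plug} with $u_2=\gamma_0-\gamma$, and with $u_1$ chosen so that $b_1=0$. Then $|u|_\infty=O_P(1/\log n)$ and $\|\psi_0-\psi\|_\infty\le2\eta$. So the right side is at most $C\eta+o(1)$.

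Since $\eta$ is arbitrary, $\mathcal E_n\approx\mathcal Y_n\otimes\{\Nor(\mu,1/D)\}$. By \eqref{D} and Lemma \ref{L5}, the last factor may be replaced by \eqref{obs1}. Together with \eqref{split}, this completes the proof. \qed

\subsection{Proof of Theorem \ref{T2}.2}
Fix $(\mu,\sigma,\gamma)$. Let $\varphi\ne0$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$. Put
\[
\phi_n(\lambda)=\epsilon L^{-1/2}\cos((L+2)\lambda)\,\varphi(\lambda)/f_\gamma(\lambda),\qquad\psi_n=\log(1+\phi_n).
\]
For $p=2,4$ and $\beta\le1/2$,
\[
\|\psi_n(\cdot+h)-\psi_n\|_p\le C\epsilon L^{-1/2}\min(1,Lh)\le C\epsilon h^\beta .
\]
So $\psi_n\in\Psi$ for a small fixed $\epsilon$ and all large $n$. The Fourier transform of $f_\gamma\phi_n$ vanishes on $[-L,L]$. By \eqref{spec}, $\mathbf X$ has exactly the same law under $\psi_n$ as under $\psi=0$. On the other hand, $L\|\psi_n\|_2^2$ has a positive limit, so the two laws of \eqref{obs3} stay a positive distance apart in total variation. \qed

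\section{Proof of Theorem \ref{T3}}
We follow the method of Ibragimov and Has'minskii \cite{IH}. By Theorem \ref{T1}, Section 4 applies with $\beta=1$ and $q=2$. In the two families, $\int f_\gamma e^\psi=R(1,1)$ equals $2^{K-1}$ and $2^K-2^{2\gamma-1}$, respectively. Therefore
\begin{equation}\label{ident}
|\widetilde K-K|\le C\|\psi_{\gamma,\widetilde K}-\psi_{\gamma,K}\|_2,
\end{equation}
and in particular $\iota>0$.

Let $A_u$ be the part of $E_u$ that is linear in $u$. Then $u'\mathbf F_nu=\frac12\|A_u\|_\HS^2$. This is comparable to $\|u\|^2$, by \eqref{Ju} and by Lemma \ref{L2} applied to small multiples of $u$. We describe the parameter $(\vartheta+u,\widetilde K)$ by the local coordinate
\[
x=\big(\mathbf F_n^{1/2}u,\ \sqrt{\iota L}\,(\widetilde K-K)\big)\in\R^3 .
\]
Write $\tilde\psi=\psi_{\gamma+u_2,\widetilde K}$, and let $\Lambda_n(x)$ be the likelihood ratio of $Y$ with respect to the true parameter.

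\emph{Step 1: the local limit.} For fixed $x$, Lemmas \ref{L1} and \ref{L2} give $\|A_u\|\to0$ and $\|E_u-A_u\|_\HS\le C|u|_\infty\|u\|\to0$. So the log-likelihood ratio in $\mathcal F_n$ is
\[
\tfrac12(\zeta'A_u\zeta-\tr A_u)-\tfrac14\|A_u\|_\HS^2+o_P(1),\qquad\zeta\sim\Nor(0,\Id).
\]
The first term is linear in $u$, and it is asymptotically normal by Lindeberg's theorem. In $\mathcal W_n$, the normalized signal $\sqrt{L/2\pi}\,(\tilde\psi-\psi)$ converges in $L^2(0,\infty)$ to $x_3$ times a unit vector. Asymptotic equivalence preserves the limit laws of likelihood ratios \cite{LY}. By \eqref{split}, the finite-dimensional laws of $\Lambda_n$ therefore converge to those of
\[
\Lambda(x)=\exp(x'\xi-|x|^2/2),\qquad\xi\sim\Nor_3(0,\Id).
\]
For fixed $x$, the variance in \eqref{obs1} changes by a factor $1+o(1)$. So Theorem \ref{T2} also gives the convergence of the four-parameter local experiments.

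\emph{Step 2: a global bound.} We show that, for all admissible $x$,
\begin{equation}\label{global}
\dd\big((\vartheta,\psi),(\vartheta+u,\tilde\psi)\big)\ge c|x|-C .
\end{equation}
By the triangle inequality and Lemmas \ref{L1} and \ref{L2}, the left side is at least $c\|u\|-C\sqrt L$. Since $|x_3|\le C\sqrt L$, this suffices when $\|u\|\ge C_1\sqrt L$ for a large constant $C_1$.

Otherwise $|u|_\infty\le C\varepsilon_n\sqrt L$, and the left side is at least $c\|\mathbf A_1+\mathbf A_2\|_\HS$, where
\[
\mathbf A_1=\big(e^\bB\bS(\gamma+u_2,\tilde\psi)e^\bB-\bS(\gamma,\tilde\psi)\big)^\circ,\qquad
\mathbf A_2=T_\gamma^{\circ*}(e^{\tilde\psi}-e^\psi)T_\gamma^\circ .
\]
Lemma \ref{L2} gives $\|\mathbf A_1\|_\HS\ge c\|u\|$. Apply the first limit in Lemma \ref{L3} to $\tilde\psi$ and to $\psi$, and subtract. With \eqref{osc} and then \eqref{ident}, this gives
\[
\|\mathbf A_2\|_\HS\ge c\sqrt L\,\|\tilde\psi-\psi\|_2-o(1)\ge c|x_3|-o(1).
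\]
By Lemma \ref{L1} with $\varphi=|e^{\tilde\psi}-e^\psi|^{1/2}$, the trace norm of $\mathbf A_2$ is at most $CL$. Hence $|\tr\mathbf A_1\mathbf A_2|\le CL|u|_\infty\to0$. This proves \eqref{global}.

\emph{Step 3: the maximizer.} Put $F=\Lambda_n^{1/4}$. By (G3) and \eqref{global}, $\E F(x)^2\le Ce^{-c|x|}$. At every parameter value, \eqref{cov} and Lemmas \ref{L1} and \ref{L2} show that each component of the score in $x$ is a centered Gaussian quadratic form with bounded variance. Its fourth moment is then bounded too. By a change of measure, $\E|\nabla F(x)|^4\le C$.

After a rotation, the range of $x$ is a product of intervals whose lengths tend to infinity or are infinite. On any unit cube $\mathcal Q$ in this range, Morrey's inequality gives, for $0<\rho\le1$,
\[
\sup_{\mathcal Q}F\le C\rho^{-3/2}\|F\|_{L^2(\mathcal Q)}+C\rho^{1/4}\|\nabla F\|_{L^4(\mathcal Q)} .
\]
Take expectations, with $\rho=\exp(-c'\operatorname{dist}(0,\mathcal Q))$ for a small $c'>0$, and sum over a covering by such cubes. We obtain
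\begin{equation}\label{tail}
\E\sup_xe^{c|x|}F(x)\le C .
\end{equation}
Morrey's inequality also shows that $F$ is tight in the uniform norm on every ball. So $\Lambda_n\to\Lambda$ in law, locally uniformly.

Maximizing the likelihood of $\mathbf X$ over $\mu$ leaves a multiple of $\Lambda_n(x)(D_x/D)^{1/2}$, where $D_x$ is the value of $D$ at the parameter $x$. By \eqref{D} and Lemmas \ref{L1} and \ref{L2}, $|\log(D_x/D)|\le C|x|/\sqrt L$. Together with \eqref{tail}, this shows that for large $n$ a maximizer $\hat x_n$ exists almost surely, and that $\hat x_n=O_P(1)$. The unique maximizer of $\Lambda$ is $\xi$. The argmax theorem now gives $\hat x_n\to\Nor_3(0,\Id)$ in law.

\emph{Step 4: the drift.} Let $\Theta_n(x)$ be the quantity \eqref{plug} at the parameter $x$. On a fixed ball, $\mathbf E$ and its derivatives in $x$ have operator norm $O(L^{-1/2})$. Hence $\E|\nabla\Theta_n|^4=O(L^{-2})$ there. Morrey's inequality and the tightness of $\hat x_n$ give
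\[
\sqrt D\,(\hat\mu_n-\mu)=\Theta_n(\hat x_n)=\Theta_n(0)+o_P(1).
\]
The variable $\Theta_n(0)$ is standard normal and independent of $Y$, and hence of $\hat x_n$. Formula \eqref{D} and Lemma \ref{L5} complete the proof. \qed

\end{document}
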